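\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ds}{\mathrm{DS}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{A Note on the NP-Hardness of the Gromov-Wasserstein Problem via Average Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein problem compares two metric measure spaces by searching for the coupling that distorts distances the least. Breitung, Gervens and P\"orzgen \cite{BGP} and, independently, Soh \cite{Soh} recently showed that it is NP-Hard. In this note we give a short proof of Soh's theorem that the Hamiltonian Cycle Problem reduces to the Gromov-Wasserstein problem between Euclidean point clouds with uniform measures. The argument rests on the inequality $|z|^p \geq |z|$ for integers $z$. It uses no convexity, no eigenvalues and no Birkhoff-von Neumann theorem, and one instance with one threshold serves for every exponent $1 \leq p < \infty$.
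\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions through the cheapest way of rearranging one into the other. This presupposes a cost for moving mass from a source point to a target point. When the distributions live in unrelated spaces, such a cost may be unavailable.

{\bf Comparing distributions in different spaces.} The Gromov-Wasserstein (GW) problem of M\'emoli \cite{Memoli} uses only the distances within each space. Given metric measure spaces (mm-spaces) $(\mathcal{X},d_{\mathcal{X}},\mu)$ and $(\mathcal{Y},d_{\mathcal{Y}},\nu)$, and exponents $1 \leq p,q < \infty$, it asks for
\begin{equation} \label{eq:gw}
\min_{\pi} ~~ \frac{1}{2} \left( \iint \big| d_{\mathcal{X}}^q(x,x') - d_{\mathcal{Y}}^q(y,y') \big|^p \, d\pi(x,y) \, d\pi(x',y') \right)^{1/p},
\end{equation}
where $\pi$ ranges over the probability measures on $\mathcal{X} \times \mathcal{Y}$ with marginals $\mu$ and $\nu$.

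\subsection{Computing the distance between finite spaces}

Suppose that both spaces have the point set $[n] = \{1,\ldots,n\}$ and the uniform measure. Write $P_{ij} = d_{\mathcal{X}}^q(i,j)$ and $Q_{kl} = d_{\mathcal{Y}}^q(k,l)$. The matrix $X = n\pi$ ranges over the set $\ds(n)$ of doubly stochastic matrices, that is, non-negative matrices whose rows and columns all sum to one. The value of \eqref{eq:gw} is therefore $\frac{1}{2}(\opt_p/n^2)^{1/p}$, where
\begin{equation} \label{eq:ds}
\opt_p := \min_{X \in \ds(n)} f_p(X), \qquad f_p(X) := \sum_{ijkl} |P_{ij} - Q_{kl}|^p \, X_{ik} X_{jl}.
\end{equation}

{\bf Known hardness results for \eqref{eq:ds}.} Intractability was long suspected, because \eqref{eq:ds} is a non-convex relaxation of a Quadratic Assignment Problem; see \cite{Kravtsova}. Breitung, Gervens and P\"orzgen \cite[Theorem 4]{BGP} proved NP-Hardness for shortest-path metrics of graphs, with $q=1$ and $1 \leq p \leq \infty$. Soh \cite{Soh} proved it for Euclidean point clouds with $p=q=2$. His reduction starts from the Hamiltonian Cycle Problem, the NP-complete problem \cite{Karp} of deciding whether a graph has a cycle through all of its vertices. Most of his proof goes into showing that \eqref{eq:ds} is solved by a permutation matrix.

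{\bf The idea of this note.} A reduction does not need that fact. For integer matrices $P$ and $Q$, the objective is at least $\sum P_{ij} - \sum Q_{kl}$, which is $n^2$ times the difference of their average entries. A coupling can attain this bound only if it never stretches a distance. In particular it cannot split a point, since that stretches a distance of zero. We choose the spaces so that a coupling that stretches nothing is a Hamiltonian cycle.

Throughout, $I$ is the identity matrix, $J$ is the all-ones matrix, $A_{\cG}$ is the adjacency matrix of a simple graph $\cG$, and $z_+ := \max\{z,0\}$.

\section{A Lower Bound over Doubly Stochastic Matrices}

\begin{lemma} \label{thm:bound}
Let $P$ and $Q$ have integer entries, and let $p \geq 1$. Every $X \in \ds(n)$ satisfies
\begin{equation} \label{eq:bound}
f_p(X) ~\geq~ \sum_{ij} P_{ij} - \sum_{kl} Q_{kl} ~+~ 2 \sum_{ijkl} (Q_{kl} - P_{ij})_+ \, X_{ik} X_{jl}.
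\end{equation}
\end{lemma}

\begin{proof}
Since $P_{ij} - Q_{kl}$ is an integer,
$$
|P_{ij} - Q_{kl}|^p ~\geq~ |P_{ij} - Q_{kl}| ~=~ P_{ij} - Q_{kl} + 2 (Q_{kl} - P_{ij})_+ .
$$
Multiply by $X_{ik}X_{jl} \geq 0$ and sum, using $\sum_{kl} X_{ik}X_{jl} = 1$ and $\sum_{ij} X_{ik}X_{jl} = 1$.
\end{proof}

\section{Hardness of the Gromov-Wasserstein Problem}

Let $\cG = ([n],\cE)$ be a simple graph with $n \geq 3$, and let $\cC$ be the cycle $1,2,\ldots,n,1$.

\medskip

{\bf [Step 1 -- Building the two mm-spaces]:} Put $m := n$, and define
$$
P := m(J-I) - A_{\cC}, \qquad Q := m(J-I) - A_{\cG}, \qquad t := \sum_{ij} P_{ij} - \sum_{kl} Q_{kl} = 2(|\cE| - n).
$$
Both matrices are symmetric with zero diagonal. Their other entries equal $m-1$ or $m$, and so lie within a factor of two of each other. Hence, for every $q \geq 1$, their entrywise $q$-th roots are metrics on $[n]$. We give both spaces the uniform measure.

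For $q=2$ these metrics are Euclidean. Take orthonormal vectors $\be_k$ and $\be_a$, one for each vertex $k$ and each edge $a$ of $\cG$, and set
$$
\bx_k := \frac{1}{\sqrt{2}} \Big( \sqrt{m - \deg k} ~ \be_k + \sum_{a \ni k} \be_a \Big).
$$
Then $\|\bx_k\|^2 = m/2$, and $\langle \bx_k, \bx_l \rangle = (A_{\cG})_{kl}/2$ for $k \neq l$. Thus $\|\bx_k - \bx_l\|^2 = Q_{kl}$. The same formula applied to $\cC$ realizes $P$.

\medskip

{\bf [Step 2 -- Hamiltonian graphs meet the threshold]:} Suppose that $\cG$ has a Hamiltonian cycle. Relabeling the vertices of $\cG$ does not change $\opt_p$, so we may assume that this cycle is $\cC$. Then $P - Q = A_{\cG} - A_{\cC}$ has entries in $\{0,1\}$, and
$$
f_p(I) = \sum_{ij} |P_{ij} - Q_{ij}|^p = \sum_{ij} (P_{ij} - Q_{ij}) = t.
$$
Lemma \ref{thm:bound} gives $\opt_p \geq t$, and so $\opt_p = t$.

\medskip

{\bf [Step 3 -- All other graphs exceed it]:} Suppose that $\cG$ has no Hamiltonian cycle. Then for every map $\sigma : [n] \to [n]$,
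\begin{equation} \label{eq:stretch}
Q_{kl} - P_{\sigma(k)\sigma(l)} \geq 1 \quad \text{for some } k \neq l.
\end{equation}
Indeed, if $\sigma$ is not injective, take $k \neq l$ with $\sigma(k) = \sigma(l)$, so that the left side is $Q_{kl} \geq m-1 \geq 1$. If $\sigma$ is a bijection, the cyclic sequence $\sigma^{-1}(1), \ldots, \sigma^{-1}(n)$ is not a cycle of $\cG$. Some two consecutive terms $k,l$ are then non-adjacent in $\cG$, and the left side is $m - (m-1) = 1$.

Now let $X \in \ds(n)$. In each column $k$, pick a row $\sigma(k)$ with $X_{\sigma(k)k} \geq 1/n$. The last sum in \eqref{eq:bound} has non-negative terms, and by \eqref{eq:stretch} one of them is at least $1/n^2$. Hence $f_p(X) \geq t + 2/n^2$.

\medskip

The matrices $P,Q \in \{0,n-1,n\}^{n \times n}$ and the integer $t$ can be written down from $\cG$ in polynomial time. We have proved the following.

\begin{theorem} \label{thm:main}
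Let $1 \leq p,q < \infty$. The Hamiltonian Cycle Problem reduces in polynomial time to the GW problem \eqref{eq:gw} between two $n$-point metric spaces with uniform measures, and these spaces are Euclidean when $q=2$. Specifically, the instance of Step 1 has $\opt_p = t$ if $\cG$ is Hamiltonian, and $\opt_p \geq t + 2/n^2$ otherwise.
\end{theorem}

The case $p=q=2$ is the main theorem of \cite{Soh}. That paper also phrases the problem as maximizing $\mathrm{tr}(PXQX^T)$ over $\ds(n)$. This form is covered too, because expanding the square gives $f_2(X) = \|P\|_F^2 + \|Q\|_F^2 - 2\,\mathrm{tr}(PXQX^T)$ on $\ds(n)$.

\subsection{Two refinements}

Neither of the following is needed for Theorem \ref{thm:main}.

{\bf The gap is at least $4$.} In Step 3, draw the rows $\sigma(k)$ independently at random, with $\sigma(k) = i$ having probability $X_{ik}$. The terms with $k=l$ in the last sum of \eqref{eq:bound} vanish, since $Q_{kk} = 0 \leq P_{ij}$. That sum therefore equals
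$$
\mathbb{E} \sum_{k \neq l} \big( Q_{kl} - P_{\sigma(k)\sigma(l)} \big)_+ .
$$
This is at least $2$, because the pair in \eqref{eq:stretch} is counted in both orders. Hence $\opt_p \geq t+4$ whenever $\cG$ is not Hamiltonian.

{\bf Shortest-path metrics.} Steps 2 and 3 apply equally to any integer $m \geq 2$ and any two graphs on a common vertex set. They show that $\opt_p = \sum P_{ij} - \sum Q_{kl}$ exactly when the second graph contains a copy of the first. Take $m=2$, and use the graphs $\cC^+$ and $\cG^+$ obtained by joining one new vertex to all vertices of $\cC$ and of $\cG$. Both have diameter at most two, so $P$ and $Q$ are their shortest-path distance matrices.

If $\cG$ is Hamiltonian, then $\cG^+$ contains the wheel $\cC^+$. Conversely, the hub of a copy of $\cC^+$ in $\cG^+$ is adjacent to all other vertices, so exchanging it with the new vertex is an automorphism of $\cG^+$. After this exchange, the rim is a Hamiltonian cycle of $\cG$. This recovers \cite[Theorem 4]{BGP} for every finite $p$. We do not treat $p=\infty$.

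\subsection{Relation to prior work}

The closest work is that of Soh \cite{Soh}, and Step 1 is an integer variant of his matrices $2(J-I) - A_{\cC}$ and $2(J-I) - \epsilon A_{\cG}$. The analyses differ. Soh bounds the eigenvalues of the centered distance matrices and invokes Schoenberg's criterion. Building on Vayer \cite{Vayer} and Ryner et al.\ \cite{RKK} (see also \cite{ML}), he then uses a Kronecker product to show that the trace objective is convex on $\ds(n)$. Bauer's maximum principle and the Birkhoff-von Neumann theorem finally restrict the problem to permutations. This route relies on expanding a square, which ties it to $p=2$. Here the Euclidean structure is given by a formula and plays no part in the analysis, and Lemma \ref{thm:bound} together with the choice of one entry per column replaces the remaining steps.

Breitung, Gervens and P\"orzgen \cite{BGP} reach their theorem through a connection with graph distortion distances, which are defined by bijections. They use a centre vertex to pass from adjacency matrices to distance matrices, and our second refinement borrows that device. Our account of their approach follows their overview, and we make no step-by-step comparison with the proofs in their appendix. Breitung, Gervens and Grohe \cite{BGG} prove hardness for the analogue of \eqref{eq:ds} with adjacency matrices, by a reduction from Three-Partition.

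The individual ingredients of our argument are familiar. Encoding a graph by two distance values is the textbook reduction from Hamiltonian Cycle to the Traveling Salesman Problem \cite{GJ}. For bijections, testing subgraph containment against a difference of edge counts is a standard way to show that graph edit distance is hard \cite{ZTWFZ}. Without its last sum, \eqref{eq:bound} is a weak form of M\'emoli's lower bound by distributions of distances \cite{Memoli}. The first refinement is ordinary randomized rounding. What this note adds is the observation that it is already NP-Hard to decide whether this weak bound is attained, and that the zero diagonal of a distance matrix is enough to keep fractional couplings from attaining it.

\section{AI Disclosure}

The argument and the text of this note were produced by the language model Claude.

\end{document}
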